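# A law of the single logarithm for the Lempel–Ziv betting strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nomura and Fujiwara showed that one betting strategy, built on incremental parsing, forces the law of large numbers against a Markovian Forecaster. We determine how accurately it does so. For every nonarithmetic Markov kernel, bounded capital confines the deviations of all block frequencies, magnified by $\sqrt{\log n}$, to a ball of explicit radius. Conversely, Reality can converge to any prescribed deviation inside this ball while ruining Skeptic. The radius depends on the entropy rate and on a transport problem between the ends and the beginnings of phrases. We also obtain the exact worst-case redundancy of the strategy. For the fair coin, which is arithmetic, the formula for the radius fails by an amount of order $10^{-15}$.

## 1 Introduction

In game-theoretic probability [14], a limit theorem is proved by exhibiting a strategy that becomes rich whenever the theorem fails. Each such strategy enforces its own quantitative version of the theorem. We begin by recalling the game and the strategy studied by Nomura and Fujiwara [10].

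Let $\Omega$ be an alphabet of size $A\ge2$, let $k\ge1$, and let $M(a\mid s)$, with $a\in\Omega$ and $s\in\Omega^k$, be a strictly positive Markov kernel. For a word $w$ and a word $s$ of length at least $k$, write $M(w\mid s)$ for the probability that $w$ follows $s$. Denote the stationary law by $P$, its marginal on $\Omega^k$ by $\pi$, and its entropy rate by $H$. Logarithms are natural.

> **Markovian predictive game**
>
> **Players:** Forecaster, Skeptic, Reality.
>
> **Protocol:** Start from $K_0=1$. In round $n=1,2,\dots$:
> - Forecaster announces a positive distribution $p_n$, equal to $M(\cdot\mid\omega_{n-k}^{n-1})$ when $n>k$.
> - Skeptic announces a positive distribution $Q(\cdot\mid\omega_1^{n-1})$.
> - Reality announces $\omega_n\in\Omega$.
> - The capital becomes $K_n=K_{n-1}\,Q(\omega_n\mid\omega_1^{n-1})/p_n(\omega_n)$.

The *Lempel–Ziv betting strategy* $Q_{LZ}$ treats all candidates for the next phrase of the incremental parsing [15] as equally likely. Let $S_n(a^\ell)$ count the occurrences of $a^\ell$ in $\omega_1^n$.

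**Theorem 1.1** (Nomura and Fujiwara [10]). *The strategy $Q_{LZ}$ makes $K_n$ unbounded unless $S_n(a^\ell)/n\to P(a^\ell)$ for every word $a^\ell$.*

This theorem comes with no rate. For their other strategy, based on the Lynch–Davisson code, the same authors identify a threshold of order $\sqrt{(\log n)/n}$ in the i.i.d. game [10, Appendix C]. We ask: *how large a bias can Reality conceal from the Lempel–Ziv strategy?*

Call $f:\Omega^\ell\to\mathbb R$, for any $\ell\geq 1$, an *observable* if it has mean zero under $P$. Let $f[w]$ be the sum of $f$ over all length-$\ell$ windows of a word $w$. With $X$ distributed according to $P$, put
$$
\langle f,g\rangle:=\lim_{n\to\infty}\frac1n\mathbb E\big[f[X_1^n]\,g[X_1^n]\big],\qquad \|f\|^2:=\langle f,f\rangle,\qquad
\Delta_n(f):=\frac{\sqrt{\log n}}{n}f[\omega_1^n].
$$
For the centered indicator of $a^\ell$, we have $\Delta_n(f)=\sqrt{\log n}\,\{S_n(a^\ell)/n-P(a^\ell)\}+o(1)$. Next, define
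$$
Z:=\min_x\sum_{s\in\Omega^k}\pi(s)\max_{u\in\Omega^k}\frac{M(u\mid s)}{x(u)},\qquad
R:=\log\frac{(A-1)Z}{H},\qquad \rho:=\sqrt{2HR},
$$
where $x$ ranges over positive probability distributions on $\Omega^k$. We have $Z\ge1$, with equality for an i.i.d. Forecaster. Since $H\le\log A<A-1$, the number $R$ is positive.

The kernel is *arithmetic* if there is an $h>0$ such that $\log M(w\mid s)\in h\mathbb Z$ whenever $s\in\Omega^k$ and $sw$ ends with $s$. Arithmetic kernels form a Lebesgue null set. For all other kernels, the answer is as follows.

**Theorem 1.2.** *Let $M$ be nonarithmetic, and let Skeptic use $Q_{LZ}$.*

(i) *The capital $K_n$ is unbounded unless, for every observable $f$,*
$$\limsup_{n\to\infty}|\Delta_n(f)|\le\rho\,\|f\|.$$

(ii) *For every observable $g$ with $\|g\|<\rho$, Reality has a sequence of moves such that $K_n\to0$ and, for every observable $f$,*
$$\lim_{n\to\infty}\Delta_n(f)=\langle f,g\rangle.$$

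Taking $g$ proportional to $f$ shows that $\rho$ is optimal for each $f$ with $\|f\|>0$. The statement resembles Strassen's form of the law of the iterated logarithm. Here, however, the scale is $1/\sqrt{\log n}$, and the deviation in (ii) persists at all large times.

The hypothesis on $M$ cannot be dropped, although the simplest counterexample misses by very little.

**Theorem 1.3.** *Let Forecaster always announce the fair coin on $\{0,1\}$, so that $\rho=0.7128\ldots$, and let $f(a)=2a-1$. The supremum of $\limsup_n|\Delta_n(f)|$ over all sequences on which the capital of $Q_{LZ}$ is bounded equals $\sqrt{2H(R+\varepsilon_*)}$, where*
$$2\times10^{-15}\le\varepsilon_*\le2.01\times10^{-15}.$$

Gambling by incremental parsing goes back to Feder [4]; see [11] for a family of related schemes. Lathrop and Strauss [6] proved that Lempel–Ziv incompressible sequences are normal. The closest quantitative result is Savari's upper bound of order $n/\log n$ on the pointwise redundancy for Markov sources [12]. It suggests the order of magnitude in (i), and our use of renewal theory to count words follows [12, 13]. Gaussian limits and small oscillations are familiar from Tunstall trees [3] and from the average redundancy for memoryless sources [7]. The effect of phrase boundaries on random Markov input is studied in [5].

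To our knowledge, the exact radius, the converse (ii), the constant $Z$ and Theorem 1.3 are new. The main obstacle in the Markov case is that Reality must optimize the set of phrases and their order together, while never playing a word before its prefixes. Lemma 2.2 shows that this last restriction costs her nothing to leading order.

Section 2 collects three lemmas, whose proofs are postponed to Appendix A. Section 3 proves Theorem 1.2. Section 4 gives applications to Szilárd's engine and to data compression, and Section 5 closes with remarks. Theorem 1.3 is proved in Appendix B.

## 2 Preliminaries

Implied constants may depend on $M$, on the first $k$ forecasts and on the functions under discussion, but never on Reality's moves.

### 2.1 Capital of the Lempel–Ziv betting strategy

Incremental parsing cuts $\omega_1^n$ into distinct phrases $\xi_1,\dots,\xi_T$ and a remainder. Each phrase is the shortest continuation that is not yet a phrase, and the remainder is empty or repeats a phrase. A list of distinct nonempty words is the parsing of its own concatenation exactly when each word $wa$ in it, with $w$ nonempty, is preceded by its *parent* $w$. Reality may therefore play by choosing such a list.

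After $j$ phrases there are $A+j(A-1)$ candidates for the next one. They form a complete prefix code, on which $Q_{LZ}$ is uniform.

For $|w|\ge k$, let the *head* $u(w)$ and the *tail* $v(w)$ be the first and last $k$ letters of $w$, and put
$$c(w):=-\log M\big(w_{k+1}^{|w|}\mid u(w)\big).$$
For the finitely many shorter nonempty words, put $c(w)=0$ and assign heads and tails arbitrarily. Given positive functions $x,y$ on $\Omega^k$, define
$$
\tilde c(w):=c(w)-\log x(u(w))-\log y(v(w)),\qquad
\Gamma(s,u):=\log\frac{y(s)x(u)}{M(u\mid s)}.
$$

**Lemma 2.1.** *We have $\sqrt{n/2}\le T=O(n/\log n)$ and $n=\sum_j|\xi_j|+O(\sqrt n)$. Every observable satisfies $f[\omega_1^n]=\sum_jf[\xi_j]+O(T)$. Moreover,*
$$-\log Q_{LZ}(\omega_1^n)=T\log\{(A-1)T\}-T+O(\log n),\tag{1}$$
$$\log K_n=\sum_{j=1}^T\tilde c(\xi_j)+\sum_{j=2}^T\Gamma\big(v(\xi_{j-1}),u(\xi_j)\big)-T\log\{(A-1)T\}+T+O(\sqrt n).\tag{2}$$

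### 2.2 Matching and counting phrases

For $s\in\Omega^k$ and $a\in\Omega$, let $s\cdot a$ denote the last $k$ letters of $sa$.

**Lemma 2.2.** *There are positive functions $x,y$ with $\sum_ux(u)=1$, $\sum_s\pi(s)y(s)=Z$ and $\Gamma\ge0$ such that:*

(a) *some probability distribution $\mu$ on $\Omega^k\times\Omega^k$, supported on $\{\Gamma=0\}$, has marginals $\pi y/Z$ and $x$;*

(b) *$y(s)\ge M(a\mid s)\,y(s\cdot a)$ for all $s$ and $a$.*

Part (a) provides an optimal way to match tails to heads. Part (b) says that $\tilde c$ does not decrease when a word of length at least $k$ is extended.

The next lemma counts words by their cost and their bias together.

**Lemma 2.3.** *Let $M$ be nonarithmetic, let $\mathbf f=(f_1,\dots,f_d)$ be observables, and let $Y$ be a centered Gaussian vector with covariances $\langle f_i,f_j\rangle$. Let $G:\mathbb R\times\mathbb R^d\times[0,\infty)\to\mathbb R$ be Borel. Assume that, for almost every $r$, it is almost surely continuous at $(r,Y,1)$, and that for some $B$,*
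$$|G(r,z,m)|\le B(1+|r|+|z|+m)^2\,\mathbf 1\{r\le B(1+|z|)\}.$$
*Then, for all $u,v\in\Omega^k$,*
$$
\lim_{t\to\infty}e^{-t}\sum_{w:\,u(w)=u,\ v(w)=v}G\Big(c(w)-t,\frac{\mathbf f[w]}{\sqrt{|w|}},\frac{H|w|}{t}\Big)
=\frac{\pi(v)}H\int_{\mathbb R} e^r\,\mathbb E\,G(r,Y,1)\,dr.
$$

## 3 Proof of Theorem 1.2

Throughout this section, $M$ is nonarithmetic. We prove two matching estimates for the capital.

**Proposition 3.1.** *Consider any sequence of words $\omega_1^n$, not necessarily nested, with $n\to\infty$ and with $\frac{\log n}{n}\log K_n$ bounded above. For every observable $f$, the quantity $\Delta_n(f)$ is bounded and*
$$\frac{\log n}{n}\log K_n\ge\Delta_n(f)-\frac{\|f\|^2}2-HR-o(1).$$

*Proof.* Take $x,y$ from Lemma 2.2 and set
$$F(t):=\sum_w\Big(t-\tilde c(w)+\sqrt{H/t}\,f[w]\Big)_+ .$$
The cost $c(w)$ grows at least linearly in $|w|$, and $f[w]=O(|w|)$. Hence, for large $t$, every contributing word satisfies $H|w|/t\le m_0$, for some constant $m_0\ge2$. Apply Lemma 2.3 to
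$$G=\big(z\sqrt m+\log\{x(u)y(v)\}-r\big)_+\mathbf 1\{m\le m_0\}$$
and sum over $u,v$. Since $\int e^r(b-r)_+dr=e^b$, we obtain
$$F(t)\sim\frac ZH\,e^{t+\|f\|^2/2}.\tag{3}$$

Choose $t$ so that the right side of (3) equals $T$. The phrases are distinct, so
$$\sum_{j=1}^T\Big(t-\tilde c(\xi_j)+\sqrt{H/t}\,f[\xi_j]\Big)\le F(t)=T+o(T).$$
Lemma 2.1 and $\Gamma\ge0$ now give
$$\log K_n\ge\sqrt{H/t}\,f[\omega_1^n]-T\Big(R+\frac{\|f\|^2}2\Big)-o\Big(\frac n{\log n}\Big),\qquad t=\log T+O(1).\tag{4}$$

Applying (4) to $\pm f$ shows that $\Delta_n(f)=O(1)$, and applying it to $0$ shows that $|\log K_n|=O(n/\log n)$. In particular, the observable
$$f_0(sa):=-\log M(a\mid s)-H$$
satisfies $f_0[\omega_1^n]=o(n)$. It follows that
$$-\log Q_{LZ}(\omega_1^n)=nH+f_0[\omega_1^n]-\log K_n+O(1)=nH+o(n).\tag{5}$$
By (1), $T\sim nH/\log n$, and so $t\sim\log n$. Multiplying (4) by $(\log n)/n$ and replacing $f$ by $f/\sqrt H$ finishes the proof. ∎

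**Proposition 3.2.** *For every observable $g$ and every $\eta>0$, Reality has a sequence of moves such that $\Delta_n(f)\to\langle f,g\rangle$ for all observables $f$, and*
$$\limsup_{n\to\infty}\frac{\log n}n\log K_n\le\frac{\|g\|^2}2-HR+\eta.$$

*Proof.* We assign a height to every word and let Reality play the words in approximately increasing order of height.

*Step 1: the height.* Take $x,y,\mu$ from Lemma 2.2. For $\epsilon>0$, put
$$y':=y+\epsilon,\qquad Z':=Z+\epsilon,\qquad \nu:=\frac{\pi y'}{Z'},\qquad \mu':=\frac{Z\mu+\epsilon\,\pi\otimes x}{Z'}.$$
The marginals of $\mu'$ are $\nu$ and $x$. In this proof, $\tilde c$ and $\Gamma$ are formed from $x$ and $y'$. By Lemma 2.2(a), the average $\bar\Gamma:=\sum\mu'\Gamma$ tends to zero with $\epsilon$. Fix $\epsilon$ so that $H\bar\Gamma\le\eta$.

Let $\bar g:=g/\sqrt H$, and define the height
$$\tau(w):=\tilde c(w)-\frac{\bar g[w]}{\sqrt{|w|}}.$$
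Since $M(a\mid s)<1$, the inequalities in Lemma 2.2(b) are strict for $y'$. Hence there is a $\delta>0$ such that, for all sufficiently long $w$, with $v=v(w)$,
$$\tau(wa)-\tau(w)=\log\frac{y'(v)}{M(a\mid v)\,y'(v\cdot a)}+O(|w|^{-1/2})\ge\delta.\tag{6}$$
In particular, only finitely many words lie below any given height.

*Step 2: words below a given height.* Put $C:=(Z'/H)e^{\|\bar g\|^2/2}$. Apply Lemma 2.3 with $\mathbf f=(f,\bar g)$ and
$$G=\phi(z,m)\,\mathbf 1\big\{r\le b+z_2+\log(x(u)y'(v))\big\}.$$
The indicator expresses the condition $\tau(w)\le t+b$. The choice $\phi=1$ gives
$$\#\{w:\tau(w)\le t,\ u(w)=u,\ v(w)=v\}\sim C\,x(u)\nu(v)\,e^t.\tag{7}$$
Next take $\phi=m$, $z_2$ and $z_1\sqrt m$, and use $\mathbb E[Y_ie^{Y_2}]=\operatorname{Cov}(Y_i,Y_2)\,\mathbb Ee^{Y_2}$. Averaged over $\{\tau\le t\}$, the three functions
$$\frac{H|w|}t,\quad\frac{\bar g[w]}{\sqrt{|w|}},\quad\sqrt{\frac Ht}\,f[w]\qquad\text{converge to}\qquad 1,\quad\|\bar g\|^2,\quad\langle f,\bar g\rangle.\tag{8}$$
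Using $|\phi|$ instead shows that, for fixed $0<b\le1$, their absolute values sum to at most $(O(b)+o(1))e^t$ over the shell $\{t-b<\tau\le t+b\}$.

*Step 3: the order of play.* Draw pairs $(v_{j-1},u_j)$, $j\ge1$, independently from $\mu'$. Almost surely, their empirical distribution converges to $\mu'$, and that of the pairs $(u_j,v_j)$ converges to $x\otimes\nu$. Fix one such realization. Let $\xi_j$ be a word of least height among the unused words with head $u_j$ and tail $v_j$.

Every nonempty word is eventually listed. Among the words with its head and tail, $\xi_j$ has rank $(1+o(1))\,j\,x(u_j)\nu(v_j)$. By (7),
$$\tau(\xi_j)=\log(j/C)+o(1).\tag{9}$$
Comparing (6) with (9), we see that the parent of $\xi_j$ precedes it for all $j$ beyond some $j_0$. Move $\xi_1,\dots,\xi_{j_0}$ and all their nonempty prefixes to the front, in order of length. This finite permutation preserves the asymptotic statements above, and every word now follows its parent. Reality plays the concatenation of this list.

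*Step 4: frequencies and capital.* Given $n$, put $t:=\log(T/C)$. For each fixed $b>0$ and large $n$, (9) places $\{\xi_1,\dots,\xi_T\}$ between $\{\tau\le t-b\}$ and $\{\tau\le t+b\}$. By the shell estimate, (8) also holds for averages over $\xi_1,\dots,\xi_T$. Lemma 2.1 then gives $n\sim Tt/H$, $\log n\sim t$, and
$$\Delta_n(f)\longrightarrow\sqrt H\,\langle f,\bar g\rangle=\langle f,g\rangle.$$
Furthermore, (8) and (9) give
$$\sum_{j=1}^T\tilde c(\xi_j)=T\log(T/C)-T+T\|\bar g\|^2+o(T).$$
Substituting this into (2), we find
$$\frac{\log K_n}T\longrightarrow\frac{\|\bar g\|^2}2-\log\frac{(A-1)Z'}H+\bar\Gamma\ \le\ \frac{\|g\|^2}{2H}-R+\frac\eta H.$$
Since $T\sim nH/\log n$, the proposition follows. ∎

*Proof of Theorem 1.2.* If $K_n$ is bounded, Proposition 3.1 applied to $\pm\lambda f$ gives
$$\limsup_{n\to\infty}|\Delta_n(f)|\le\frac{\lambda\|f\|^2}2+\frac{HR}\lambda\qquad(\lambda>0).$$
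The infimum over $\lambda$ is $\rho\|f\|$, which proves (i). For (ii), apply Proposition 3.2 with $\eta<HR-\|g\|^2/2$. ∎

## 4 Applications

### 4.1 Simple predictive game and Szilárd's engine

Suppose that Forecaster always announces the same $p$, and that some ratio $\log p(a)/\log p(b)$ is irrational. The kernel is then nonarithmetic and $Z=1$. Write $\hat P_n(a):=S_n(a)/n$.

**Proposition 4.1.** *The strategy $Q_{LZ}$ makes $K_n$ unbounded whenever*
$$\limsup_{n\to\infty}\ (\log n)\sum_a\frac{(\hat P_n(a)-p(a))^2}{p(a)}>2H\log\frac{A-1}H.$$
*Conversely, if $\sum_aq(a)=0$ and $\sum_aq(a)^2/p(a)$ is below this threshold, Reality can achieve $\sqrt{\log n}\,(\hat P_n-p)\to q$ together with $K_n\to0$.*

*Proof.* Single-letter observables satisfy $\langle f,g\rangle=\sum_ap(a)f(a)g(a)$. If $K_n$ is bounded, so is $\sqrt{\log n}\,(\hat P_n-p)$. For any cluster point $q$, Theorem 1.2(i) with $f=q/p$ gives $\|f\|^2\le\rho\|f\|$, that is, $\sum q^2/p\le\rho^2$. The converse is Theorem 1.2(ii) with $g=q/p$. ∎

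Szilárd's engine game of [10] is the case $p=(1-r,r)$, where $r$ is fixed by the position of the partition and the capital is the stored work. (A different model of Lempel–Ziv engines is studied in [8].) Against $Q_{LZ}$, Nature can maintain the frequency $r+(b+o(1))/\sqrt{\log n}$ and still drain the stored work, provided that
$$|b|<\sqrt{2r(1-r)H\log(1/H)}.$$
A larger offset yields unbounded work. For $r=1/3$, the threshold is about $0.357$.

### 4.2 Redundancy and entropy

**Proposition 4.2.** *Let $M$ be nonarithmetic. Then*
$$\max_{\omega_1^n\in\Omega^n}\log\frac{P(\omega_1^n)}{Q_{LZ}(\omega_1^n)}\sim\frac{nH}{\log n}\,\log\frac{(A-1)Z}H.$$
*Moreover, on every sequence with bounded capital,*
$$\limsup_{n\to\infty}\sqrt{\log n}\,\Big|\frac{-\log Q_{LZ}(\omega_1^n)}n-H\Big|\le\rho\,\|f_0\|,$$
*and this constant is optimal.*

*Proof.* The maximum equals $-\min\log K_n+O(1)$. A minimizing word has $K_n\le1$, because $K_n$ has mean one under Forecaster's law. Proposition 3.1 with $f=0$ gives the upper bound. Proposition 3.2 with $g=0$ and $\eta\downarrow0$ gives the lower bound.

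For the second assertion, (5) and $|\log K_n|=O(n/\log n)$ show that the expression equals $|\Delta_n(f_0)|+o(1)$. Theorem 1.2 therefore applies. ∎

For a memoryless source, the upper bound on the redundancy is essentially the counting argument of [12]. The term $\log Z$ is the exact additional loss per phrase caused by memory. For example, for the symmetric binary chain with flip probability $\gamma$, convexity and symmetry show that the uniform $x$ is optimal. Hence $Z=2\max\{\gamma,1-\gamma\}$.

## 5 Concluding remarks

We have found the exact accuracy with which the Lempel–Ziv betting strategy enforces the law of large numbers against a nonarithmetic Forecaster. Reality can make Skeptic lose $R$ nats per phrase, and she can spend this allowance on biasing the phrases. A phrase has about $(\log n)/H$ letters, which accounts for the scale $1/\sqrt{\log n}$.

Two points remain open. We have not decided whether Theorem 1.2(ii) holds on the boundary $\|g\|=\rho$, and we have not computed the optimal constants for arithmetic kernels other than the fair coin.

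## Appendix

### A Proofs of the lemmas

#### A.1 Proof of Lemma 2.1

All nonempty prefixes of a phrase are phrases. A phrase of length $m$ therefore forces $m\le T$ and $m(m+1)/2\le n$. Hence the remainder has length at most $\min\{T,\sqrt{2n}\}$, and $n\le2T^2$. The bound $T=O(n/\log n)$ is [2, Lemma 13.5.3]. Only $O(T)$ windows fail to lie inside a complete phrase, which proves the assertion about $f$.

The complete phrases contribute $\sum_{j<T}\log\{A+j(A-1)\}$ to $-\log Q_{LZ}$, and the remainder contributes between $0$ and $\log\{A+T(A-1)\}$. Stirling's formula gives (1).

If $\xi_{j-1}$ and $\xi_j$ both have length at least $k$, then
$$-\log M(\xi_j\mid\xi_{j-1})=c(\xi_j)-\log x(u(\xi_j))-\log y(v(\xi_{j-1}))+\Gamma\big(v(\xi_{j-1}),u(\xi_j)\big).$$
There are boundedly many other indices $j$, and each causes a bounded error. Summing over $j$, adding $O(\sqrt n)$ for the remainder, and using (1) proves (2). ∎

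#### A.2 Proof of Lemma 2.2

Call a pair of positive functions *feasible* if $y(s)x(u)\ge M(u\mid s)$ for all $s,u$, and minimize
$$J(x,y):=\sum_ux(u)+\sum_sP(s)y(s)$$
over feasible pairs. In the variables $\log x$ and $\log y$, the constraints are linear, the objective is strictly convex, and its feasible sublevel sets are compact. There is thus a unique minimizer $(x,y)$. Optimizing over the rescalings $(\lambda x,y/\lambda)$ shows that the minimum is $J_*=2\sqrt Z$, and that both sums equal $\sqrt Z$.

The Karush–Kuhn–Tucker conditions give multipliers $\mu(s,u)\ge0$, supported on the active constraints, with marginals $\pi y$ and $x$. The triple $(x/\sqrt Z,\sqrt Z\,y,\mu/\sqrt Z)$ has the required normalization and satisfies (a). Since (b) is invariant under scaling, it suffices to prove it for the minimizer.

Allowing $x$ or $y$ to be defined on $\Omega^{k+1}$ does not lower the minimum. Indeed, the reductions
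$$x^\flat(u):=\min_a\frac{x(ua)}{M(a\mid u)},\qquad y^\flat(s):=\min_ay(as)$$
preserve feasibility and, by stationarity, do not increase $J$.

Extend the minimizing $x$ to $\Omega^{k+1}$ by $\bar x(ua):=x(u)M(a\mid u)$. For $s,u\in\Omega^k$ and $a\in\Omega$, feasibility gives
$$y(s)\,\bar x(au)\ge M(au\mid s),\qquad M(a\mid s)\,y(s\cdot a)\,x(u)\ge M(au\mid s).$$
Considering which term attains each minimum, we see that both of the following pairs are feasible:
$$
\begin{aligned}
x_1(au)&:=\min\{\bar x(au),x(u)\},& y_1(s)&:=\max\big\{y(s),\ \max_aM(a\mid s)y(s\cdot a)\big\},\\
x_2(u)&:=\max\big\{x(u),\ \max_a\bar x(au)\big\},& y_2(sa)&:=\min\{y(s\cdot a),\ y(s)/M(a\mid s)\}.
\end{aligned}
$$
Put $\alpha(s,a):=(M(a\mid s)y(s\cdot a)-y(s))_+$ and $\beta(a,u):=(\bar x(au)-x(u))_+$. We have $\sum\bar x=\sum x$, and stationarity gives $\sum_{s,a}P(sa)y(s\cdot a)=\sum_s\pi(s)y(s)$. Therefore
$$
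\begin{aligned}
J(x_1,y_1)&=J_*+\sum_s\pi(s)\max_a\alpha(s,a)-\sum_{u}\sum_a\beta(a,u),\\
J(x_2,y_2)&=J_*-\sum_s\pi(s)\sum_a\alpha(s,a)+\sum_u\max_a\beta(a,u).
\end{aligned}
$$
The sum of these values is at most $2J_*$, while each is at least $J_*$. Hence $(x_1^\flat,y_1)$ is a minimizer. Uniqueness gives $y_1=y$, which is (b). ∎

#### A.3 Proof of Lemma 2.3

The words shorter than $k$ may be ignored. Start the chain with $X_1^k=u$, and write $c_j:=c(X_1^j)$, $\mathbf f_j:=\mathbf f[X_1^j]$ and $V_j:=v(X_1^j)$ for $j\ge k$. A word $w$ with head $u$ is a prefix of $X$ with probability $e^{-c(w)}$. The increments of $c_j$ lie in a compact subset of $(0,\infty)$. We use two standard facts.

First, $\mathbf f_j$ differs by a bounded amount from a martingale with bounded increments and obeys the functional central limit theorem [9, Chapter 17]. In particular, $\mathbf f_{N_t}/\sqrt{N_t}$ converges in law to $Y$ whenever $N_t/t$ converges in probability to a positive constant.

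Second, for every initial state and every continuous, compactly supported $\phi$,
$$\mathbb E\sum_j\mathbf 1\{V_j=v\}\,\phi(c_j-t)\longrightarrow\frac{\pi(v)}H\int\phi\qquad(t\to\infty).\tag{A.1}$$
This is the key renewal theorem [1, Chapter V] for the costs between successive visits to $v$, which are i.i.d. with mean $H/\pi(v)$. Their law is nonarithmetic, because the cost of any loop is a difference of the costs of two loops at $v$.

*A tail bound.* Words with $b\le c(w)<b+1$ have length comparable to $1+b_+$, and $c_j$ visits this interval boundedly often. The maximal Azuma–Hoeffding inequality therefore gives constants $C_1,C_2,\kappa>0$ such that, for all $b$ and all $L\ge0$,
$$
\begin{aligned}
&\#\big\{w:u(w)=u,\ b\le c(w)<b+1,\ |\mathbf f[w]|\ge L\sqrt{|w|}\big\}\\
&\qquad\le C_1e^b\,\mathbb P\big(\exists j:\ b\le c_j<b+1,\ |\mathbf f_j|\ge L\sqrt j\big)\le C_2\,e^{b-\kappa L^2}.
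\end{aligned}\tag{A.2}
$$
For $t\ge1$, the arguments $(r,z,m)$ in the lemma satisfy $m=O(1+|r|)$. Sum (A.2) over unit intervals of $r$ and $|z|$ with $r\le B(1+|z|)$. The contribution of $|r|+|z|>L$ to the normalized sum then tends to zero as $L\to\infty$, uniformly in $t$. It thus suffices to prove vague convergence, for which we may take $G$ Lipschitz with compact support.

*The limit.* The normalized sum equals
$$\mathbb E\sum_j\mathbf 1\{V_j=v\}\,e^{c_j-t}\,G\big(c_j-t,\ \mathbf f_j/\sqrt j,\ Hj/t\big).$$
Let $N$ be the first $j$ with $c_j\ge t-t^{1/4}$. Then $N$ is deterministically comparable to $t$, and $N/t\to1/H$ almost surely. Only boundedly many terms are nonzero, and they have $N\le j\le N+O(t^{1/4})$. Replacing the last two arguments of $G$ by $(\mathbf f_N/\sqrt N,HN/t)$ therefore costs $O(t^{-1/4})$.

Now condition on $X_1^N$ and apply (A.1) over the remaining distance $t-c_N\ge t^{1/4}-O(1)$. The convergence is uniform over the functions $r\mapsto e^rG(r,z,m)$, since these are uniformly Lipschitz with a common compact support. We obtain
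$$\frac{\pi(v)}H\,\mathbb E\int e^r\,G\big(r,\mathbf f_N/\sqrt N,HN/t\big)\,dr+o(1).$$
The first fact identifies the limit. ∎

### B The fair coin: proof of Theorem 1.3

Here $H=h:=\log2$, $R=-\log h=0.3665129\ldots$, and $\|f\|=1$. With $x=1/2$ and $y=1$, we have $\tilde c(w)=h|w|$ and $\Gamma=0$. At the end of a phrase, the logarithm of the capital depends only on the set $D$ of phrases played so far:
$$L(D)=h\sum_{w\in D}|w|-\log(|D|+1)!.$$

#### B.1 Counting

Let $Y$ be standard normal, let $\lambda>0$, and put $\theta:=2\pi/h$. Poisson summation for the function $b\mapsto b_+e^{-b}$ gives
$$\Phi(t,\lambda):=\sum_{m\in\mathbb Z}2^m\,\mathbb E(t+\lambda Y-mh)_+=\frac{e^{t+\lambda^2/2}}h\,\{1+\varepsilon(t,\lambda)\},$$
where
$$\varepsilon(t,\lambda)=\sum_{j\ne0}\frac{e^{-j^2\theta^2\lambda^2/2}\,e^{\mathrm ij\theta(t+\lambda^2)}}{(1+\mathrm ij\theta)^2}.$$
Put $\lambda_0:=\sqrt{2R}=0.8561\ldots$. The terms $j=\pm1$ together are largest at $t(\lambda):=2\theta^{-1}\arctan\theta-\lambda^2$. At $\lambda=\lambda_0$, their maximum is
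$$\frac{2e^{-\theta^2R}}{1+\theta^2}=2.0036\ldots\times10^{-15}.$$
The remaining terms and their first derivatives total less than $10^{-45}$. Consequently, for $|\lambda-\lambda_0|\le10^{-10}$ and all $t$,
$$|\varepsilon|<\bar\varepsilon:=2.004\times10^{-15},\qquad \varepsilon(t(\lambda),\lambda)>2.003\times10^{-15},\qquad |\partial_t\varepsilon|+|\partial_\lambda\varepsilon|<3\times10^{-13}.\tag{B.1}$$

Let $D_t$ be the set of nonempty words with $h|w|-\lambda\sqrt{h/t}\,f[w]\le t$. For large $t$, it is closed under nonempty prefixes, contains all words of length at most $t/(2h)$, and contains none longer than $2t/h$. Apply the central limit theorem at the lengths $m$ with $|mh-t|$ bounded, and Hoeffding's inequality at the other lengths. For fixed $\lambda$, up to errors $o(e^t)$, this gives
$$\sum_{w\in D_t}\big(t-h|w|+\lambda\sqrt{h/t}\,f[w]\big)=\Phi,\qquad |D_t|=\partial_t\Phi,\qquad \sum_{w\in D_t}\sqrt{h/t}\,f[w]=\partial_\lambda\Phi.\tag{B.2}$$

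#### B.2 Upper bound

Repeat the derivation of (4) for $\pm\lambda_0f$, using (B.1) and (B.2) in place of (3). The only change is that $R$ becomes $R+\bar\varepsilon$. Suppose that $K_n$ is bounded. Choosing the favorable sign shows that $|\log K_n|=O(n/\log n)$. Since $-\log Q_{LZ}=nh-\log K_n$, we again have $T\sim nh/\log n$. Hence
$$\lambda_0\limsup_{n\to\infty}|\Delta_n(f)|/\sqrt h\le2R+\bar\varepsilon.$$
This gives $\varepsilon_*\le\bar\varepsilon+\bar\varepsilon^2/(4R)<2.01\times10^{-15}$.

#### B.3 Lower bound

The function $z(t,\lambda):=\partial_\lambda\Phi/\partial_t\Phi$ has period $h$ in $t$, and (B.1) shows that $|z-\lambda|<10^{-12}$. By the intermediate value theorem, we can fix $\lambda$ within $10^{-10}$ of $\lambda_0$ such that $z:=z(t(\lambda),\lambda)$ satisfies
$$z^2/2=R+2\times10^{-15}.$$
Let $t\to\infty$ through $t(\lambda)+h\mathbb Z$. By (B.2) and the inequality $\log q+1-q\le0$,
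$$
\begin{aligned}
\frac{L(D_t)}{|D_t|}&=t-\log\partial_t\Phi+1-\frac\Phi{\partial_t\Phi}+\lambda z+o(1)\\
&\le t-\log\Phi+\lambda z+o(1)\le\frac{z^2}2-R-\log(1+\varepsilon)+o(1).
\end{aligned}
$$
By (B.1), there is a $\delta>0$ with $L(D_t)\le-\delta|D_t|$ for all large such $t$. At a time when the set of phrases is $D_t$, (B.2) also gives $n\sim|D_t|t/h$ and $\Delta_n(f)=z\sqrt h+o(1)$.

It remains to pass through infinitely many sets $D_t$ with bounded capital. Suppose that the phrases played so far are exactly the words of length at most $d$, where $d$ is large. Reality chooses $t\in t(\lambda)+h\mathbb Z$ much larger than $d$, and plays the rest of $D_t$ in order of length. She then plays all missing words of length at most $2t/h$, again in order of length, and repeats the procedure. We examine the capital at the ends of three kinds of phrases.

*Words of $D_t$ of length $m\le(t+0.75)/h$.* Let $N_i$ count the words of length $i$ in $D_t$, and put $B_m:=h\sum_{1\le i<m}iN_{m-i}$. If the $j$th phrase has length $m$, the logarithm of the capital after it is
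$$jmh-B_m-\log(j+1)!\le j\{1+\log(2^m/j)\}-B_m\le2^m-B_m.$$
For fixed $i$, we have, uniformly in the present range of $m$,
$$2^{i-m}N_{m-i}\ge\mathbb P(\lambda Y\ge0.75-ih)-o(1).$$
Indeed, the left side is $1$ if $m\le t/(2h)$. Otherwise, with $b:=(m-i)h-t\le 0.75-ih$, it equals $\mathbb P(\lambda\sqrt{1+b/t}\,Y\ge b)+o(1)$, and this probability is at least $\mathbb P(\lambda Y\ge b)$.

The Gaussian probabilities exceed $0.47$, $0.77$ and $0.93$ for $i=1,2,3$, and exceed $0.99$ for $i\ge4$. Weighting them by $hi2^{-i}$ gives
$$h\big(\tfrac12\cdot0.47+\tfrac12\cdot0.77+\tfrac38\cdot0.93+\tfrac58\cdot0.99\big)>1.1.$$
For large $d$ and $t$, it follows that $B_m\ge1.05\cdot2^m$. The logarithm of the capital is therefore at most $-0.05\cdot2^m$.

*Longer words of $D_t$.* By (B.1) and (B.2), $|D_t|<e^{t+0.74}$ for large $t$, so $2^m>|D_t|+1$. Each of these phrases thus increases the capital. Its logarithm is consequently at most the final value $L(D_t)\le-\delta|D_t|$.

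*Missing words.* When a shortest missing word $w$ is added to a set $D$, we have $|D|\ge2^{|w|}-2$. The capital is multiplied by $2^{|w|}/(|D|+2)\le1$, so its logarithm stays at most $-\delta|D_t|$.

Finally, the capital grows by a factor of at most $2^{|w|}$ within a phrase $w$. The next phrase has length at most $m+1$ in the first case, and $O(t)$ in the other two. Since $|D_t|$ is comparable to $e^t$, we conclude that $K_n\to0$. As $\limsup_n\Delta_n(f)\ge z\sqrt h$, this proves $\varepsilon_*\ge2\times10^{-15}$. ∎
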